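# A Short Proof of the Adversarial Law of Large Numbers and of Optimal Regret in Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sample can represent a stream even if the stream is written by an adversary who watches the sample. Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev proved that $O((d+\log(1/\delta))/\epsilon^2)$ items suffice to estimate the frequencies of all sets in a family of Littlestone dimension $d$. They deduced the optimal regret bound $O(\sqrt{dT})$ for online classification.

We give a short, self-contained proof of both results with explicit constants. It covers the Bernoulli, uniform and reservoir samplers. The proof rests on one deterministic inequality, in which time is measured by the total size of the increments instead of the number of rounds. It needs no double sampling, online couplings, covering numbers or minimax theorem.

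## 1 Introduction

Sampling lets us answer many questions about a large population by examining a small part of it. The classical guarantees assume that the population does not react to being sampled. This fails whenever a system acts on its sample and thereby influences the data it sees next.

Alon et al. [ABD+21] determined when sampling survives such feedback, and how large the sample must be. Their answer is simple to state, but its proof passes through several substantial reductions. This paper gives a direct proof.

### 1.1 The Adversarial Sampling Model

The model is due to Ben-Eliezer and Yogev [BY20]. Fix a nonempty family $\mathcal E$ of subsets of a domain $X$, and a publicly known number of rounds $n$. In round $t$ an adversary presents an item $x_t\in X$, and a sampler keeps or discards it. The adversary sees this decision before choosing the next item.

**Uniform Laws of Large Numbers.** Let $I\subseteq[n]$ index the final sample. It is an *$\epsilon$-approximation* if it is nonempty and
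$$
\left|\frac1{|I|}\sum_{t\in I}\mathbf 1_E(x_t)-\frac1n\sum_{t=1}^n\mathbf 1_E(x_t)\right|\le\epsilon\qquad\text{for all }E\in\mathcal E .
$$
For one set $E$, the error is controlled by a martingale. A union bound then handles finite families [BY20].

**Question.** *Can the optimal bound for all families also be obtained directly from the sampler's own martingale?*

We show that it can.

## 2 Main Results

Apart from the explicit constants and the explicit learner, the theorems in this section are due to [ABD+21]. The contribution here is their proof.

### 2.1 Adversarial Laws of Large Numbers

Say that $\mathcal E$ satisfies an *adversarial uniform law of large numbers* (ULLN) if for all $\epsilon,\delta>0$ there is a $k$ with the following property. For every $n$, some sampler keeps at most $k$ items and, against every adversary, produces an $\epsilon$-approximation with probability at least $1-\delta$.

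**Theorem 2.1 (Qualitative form).** *The following are equivalent: (1) $\mathcal E$ satisfies an adversarial ULLN; (2) $\mathcal E$ is online learnable; (3) $\mathcal E$ has finite Littlestone dimension.*

The substance lies in the next bound. Its three samplers are defined in Section 5.

**Theorem 2.2 (Quantitative form).** *Let $\mathcal E$ have Littlestone dimension $d$, let $\epsilon,\delta\in(0,1)$, and suppose that*
$$
n\ \ge\ k\ \ge\ 1600\,\frac{d+\ln(7/\delta)}{\epsilon^2}.
$$
*Against every adversary, each of $\mathrm{Uni}(n,k)$, $\mathrm{Res}(n,k)$ and $\mathrm{Ber}(n,k/n)$ produces an $\epsilon$-approximation with probability at least $1-\delta$.*

For the Bernoulli sampler, $k$ need not be an integer. A stream with fewer than $k$ items can be kept whole.

### 2.2 Online Learning

In each of $T$ rounds, an adversary fixes $(x_t,y_t)\in X\times\{0,1\}$. A learner sees $x_t$, guesses $y_t$, and is then told $y_t$. Its *regret* is its number of mistakes minus $\min_{E\in\mathcal E}\sum_t|y_t-\mathbf 1_E(x_t)|$. The family is *online learnable* if expected regret $o(T)$ is achievable.

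**Theorem 2.3.** *If $\mathcal E$ has Littlestone dimension $d$, the learner of Section 9 has expected regret at most $16\sqrt{(d+1)T}$.*

When $d=0$ the family is a single set and zero regret is trivial. So the optimal regret is $O(\sqrt{dT})$, which matches the lower bound of [BPS09] for $T\ge d$.

## 3 Technical Overview

**The obstacle.** For Bernoulli sampling at rate $p=k/n$, we must bound $\sum_t\xi_t\mathbf 1_E(x_t)$ uniformly in $E$, where $\xi_t=p-\mathbf 1[t\in I]$. A bound in terms of the number of rounds has order $\sqrt{dn}$, whereas we need $\sqrt{dk}$. For this reason, [ABD+21] first shorten the stream to $2k$ items by double sampling, and then couple the resulting sample to fair coins.

**Step 1: Change the clock.** Although the sum has $n$ terms, $\sum_t|\xi_t|$ is only of order $k$. We approximate $E$ by a lazy learner that corrects a mistake in round $t$ with probability *proportional to $|\xi_t|$*. Both its error and the cost of guessing its corrections then depend only on $\sum_t|\xi_t|$. The number of rounds drops out, and the increments need not be symmetric or independent.

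**Step 2: Average over the approximations.** A gambler guesses two sets of corrections and bets on the difference between the two resulting learners. By Jensen's inequality, the gambler's wealth bounds the average gain from making the learner four times less lazy. Summing these gains gives the deterministic inequality. This telescoping sum is all that remains of chaining. Since we telescope averages, we never have to select a chain of compatible approximations.

**Step 3: Apply the inequality.** The wealth is a martingale, so Markov's inequality gives the law of large numbers. The sum of the gambler's bets, clipped to $[0,1]$, is an optimal online learner.

## 4 Related Work

### 4.1 Earlier Proofs

The proof in [ABD+21] combines double sampling (their Section 8), fractional covers and a chaining argument adapted to them (Section 9), and online couplings between samplers (Section 10). Its regret bound also uses the minimax analysis of [RST15].

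Later work revisited the covering and chaining part. Block, Dagan and Rakhlin [BDR21] construct fractional covers recursively and chain through majorizing measures. Ashkezari and Ben-David [AB26] prove the optimal multiclass regret bound using a short construction of fractional covers, a randomly selected chain, and minimax duality. Shao and Tao [ST26] construct non-fractional covers of optimal size by a more involved argument.

The deviation and regret bounds obtained along these routes scale with the number of rounds. To our knowledge, reaching Theorem 2.2 from them still requires the sampling reductions of [ABD+21].

### 4.2 Sources of the Ingredients

The dynamic sets below are a variant of the experts of [BPS09] and [HMR+23], built on Littlestone's algorithm [Lit88]. The lazy learner comes from [ABD+21]. For unit weights, Lemma 7.2 is an averaged form of their fractional cover lemma. A prior with independent corrections appears in [BDR21], and [AB26] compare a random correction process with a prior much as we do.

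Chaining goes back to Dudley [Dud67]. It was combined with change of measure in [AuB07], and made into a prediction algorithm in [CL99, GG15]. The product form of the wealth and its second-order estimate are those of [CMS07]. The passage from deterministic inequalities to martingale tail bounds is studied in [RS17]. The clipping step in Section 9 follows [CO18, Cut20]. The description of reservoir sampling by random ranks is folklore.

What we add is the weighting by $|\xi_t|$, the resulting inequality (Lemma 7.3), and its direct application to the samplers.

## 5 Preliminaries

**Littlestone Dimension.** Take a complete binary tree with a point of $X$ at each internal node, and label the two edges leaving each such node $0$ and $1$. A family *shatters* the tree if, for each root-to-leaf path $(x_1,y_1),(x_2,y_2),\dots$, it contains a set $E$ with $\mathbf 1_E(x_i)=y_i$ for all $i$. The Littlestone dimension $\mathrm{Ldim}$ is the supremum of the depths of shattered trees, with $\mathrm{Ldim}(\emptyset)=-1$. Complementing all sets preserves it. In Sections 6–9, $d=\mathrm{Ldim}(\mathcal E)$ is finite.

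**Sampling Algorithms.**

- $\mathrm{Ber}(n,p)$ keeps each item independently with probability $p$.
- $\mathrm{Uni}(n,k)$ keeps the items indexed by a uniformly random $k$-subset of $[n]$.
- $\mathrm{Res}(n,k)$ [Vit85] keeps the first $k$ items. For $t>k$, with probability $k/t$, item $t$ replaces a uniformly chosen member of the sample. The adversary sees the deletions too.

**Conventions.** In analyzing these samplers we condition on the adversary's coins. The adversary is then deterministic and the probability space is finite.

Besides the inequalities of Jensen and Markov, the proofs use two textbook facts. The first is the Chernoff bound $\Pr[\mathrm{Bin}(n,p)<np/2]\le e^{-np/8}$. The second is Maclaurin's inequality: for $z_1,\dots,z_n\ge0$ and a uniformly random $k$-subset $I\subseteq[n]$,
$$
\mathbb E\prod_{i\in I}z_i\le\Big(\frac1n\sum_{i=1}^n z_i\Big)^k .
$$

## 6 Epsilon Approximations

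We derive Theorem 2.2 from three lemmas. The first is the main one, and is proved in Section 7.

**Lemma 6.1 (Martingale inequality).** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration on a finite probability space. Let $x_t\in X$ be $\mathcal F_{t-1}$-measurable, and let $\xi_t\in[-1,1]$ be $\mathcal F_t$-measurable with $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. Suppose that always $\sum_t|\xi_t|\le K$, for a constant $K>0$. Then for every real $D\ge d+1$, with probability at least $1-e^{-D}$,*
$$
\sum_{t=1}^n\xi_t\mathbf 1_E(x_t)\le18\sqrt{DK}\qquad\text{for all }E\in\mathcal E .
$$

The other two involve neither the adversary nor $\mathcal E$. They are proved in Section 8.

**Lemma 6.2 (Ranks).** *Both $\mathrm{Uni}(n,k)$ and $\mathrm{Res}(n,k)$ can be generated from a uniformly random permutation $\rho$ of $[n]$, so that the index set held after round $t$ is a function of $\rho(1),\dots,\rho(t)$ and the final index set is $I=\{t:\rho(t)\le k\}$.*

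**Lemma 6.3 (Drift).** *Let $I$ be a uniformly random $k$-subset of $[n]$. Put $p=k/n$ and $p_t=|I\cap\{t,\dots,n\}|/(n-t+1)$. For every $D>0$, with probability at least $1-2e^{-D}$,*
$$
\sum_{t=1}^n(p-p_t)_+\le2\sqrt{2Dk}.
$$

**Proof of Theorem 2.2.** Let $D=d+\ln(7/\delta)\ge d+1$.

*Uniform and reservoir sampling.* For now, let $k$ be any integer in $[n]$. Take $\rho$ from Lemma 6.2 and let $\mathcal F_t$ be generated by $\rho(1),\dots,\rho(t)$. Then $x_t$ is $\mathcal F_{t-1}$-measurable. The indicator $s_t=\mathbf 1[t\in I]$ is $\mathcal F_t$-measurable, and
$$
\mathbb E[s_t\mid\mathcal F_{t-1}]=\frac{k-|I\cap[t-1]|}{n-t+1}=p_t .
$$
Define martingale differences in $[-1,1]$ by
$$
\xi_t=\theta_t(p_t-s_t),\qquad\text{where }\ \theta_t=\frac p{\max(p,p_t)}\in(0,1].
$$
Since $\theta_tp_t=\min(p,p_t)$, we have
$$
|\xi_t|\le p+s_t\qquad\text{and}\qquad p-s_t\le\xi_t+(p-p_t)_+ .
$$
In particular $\sum_t|\xi_t|\le2k$. Apply Lemma 6.1 with $K=2k$, together with Lemma 6.3. With probability at least $1-3e^{-D}$, every $E\in\mathcal E$ satisfies
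$$
\sum_t(p-s_t)\mathbf 1_E(x_t)\le\sum_t\xi_t\mathbf 1_E(x_t)+\sum_t(p-p_t)_+\le20\sqrt{2Dk}.
$$
The left side, divided by $k$, is the frequency of $E$ in the stream minus its frequency in the sample. The same argument for the family of complements bounds the opposite difference. Hence
$$
\Pr\Big[\text{the sample is not a }\sqrt{800D/k}\text{-approximation}\Big]\le6e^{-D}. \tag{1}
$$
This proves the theorem for these two samplers.

*Bernoulli sampling.* Now let $k\ge1600D/\epsilon^2$. Conditioned on $|I|=k'$, the set $I$ is a uniform $k'$-subset, and $x_t$ is still a function of $I\cap[t-1]$. So (1) applies with $k'$ in place of $k$, and gives accuracy $\epsilon$ whenever $k'\ge k/2$. The total failure probability is at most $6e^{-D}+e^{-k/8}\le7e^{-D}\le\delta$. ∎

*Remark.* One may normalize the Bernoulli sample by $k$ instead of $|I|$. This changes each frequency by at most $\big||I|-k\big|/k$, which exceeds $\epsilon$ with probability at most $2e^{-\epsilon^2k/3}\le\delta$ by the two-sided Chernoff bound. So the theorem holds in that normalization with $2\epsilon$ and $2\delta$.

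## 7 The Martingale Inequality

Fix $D\ge d+1$ and $K>0$, and put $r=D/K$. In Sections 7.1–7.3, the items $x_1,\dots,x_n\in X$ and the numbers $\xi_1,\dots,\xi_n\in[-1,1]$ are arbitrary and *fixed*, subject to $\sum_t|\xi_t|\le K$.

### 7.1 Dynamic Sets

For $V\subseteq\mathcal E$, write $V_{x,y}=\{E\in V:\mathbf 1_E(x)=y\}$. Each set $J\subseteq[n]$ of *corrections* defines bits $h^J_1,\dots,h^J_n$ as follows.

1. Up to and including the first round in $J$, output $h^J_t=0$. Then set $V=\mathcal E$.
2. In each later round $t$, output the bit $h^J_t=y$ that maximizes $\mathrm{Ldim}(V_{x_t,y})$, with ties going to $0$. Afterwards, if $t\in J$, replace $V$ by $V_{x_t,1-y}$.

Thus $h^\emptyset\equiv0$, and $h_t^J$ depends only on $x_1,\dots,x_t$ and $J\cap[t-1]$.

**Lemma 7.1.** *If $E\in\mathcal E$ and $h^J_t\ne\mathbf 1_E(x_t)$ for all $t\in J$, then $|J|\le d+1$.*

*Proof.* The set $E$ never leaves $V$, so $\mathrm{Ldim}(V)\ge0$ throughout. Every correction after the first lowers $\mathrm{Ldim}(V)$. Otherwise $V_{x_t,0}$ and $V_{x_t,1}$ would both shatter trees of depth $\mathrm{Ldim}(V)$. Joining these under a root $x_t$ would give a deeper tree shattered by $V$. ∎

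### 7.2 The Lazy Learner

Let $P$ be the distribution on subsets of $[n]$ that includes each $t$ independently with probability $r|\xi_t|/(1+r|\xi_t|)$. Since $\prod_t(1+r|\xi_t|)\le e^{rK}=e^D$,
$$
P(J)\ge e^{-D}\prod_{t\in J}r|\xi_t| . \tag{2}
$$

**Lemma 7.2.** *For every $E\in\mathcal E$ and $1\le\alpha\le K/D$, there is a distribution $Q$ on subsets of $[n]$ such that*
$$
\mathbb E_{J\sim Q}\sum_t|\xi_t|\,\big|h^J_t-\mathbf 1_E(x_t)\big|\le\frac K\alpha
\qquad\text{and}\qquad Q(J)\le(e\alpha)^DP(J)\ \text{ for all }J. \tag{3}
$$

*Proof.* Build $J$ from left to right. If $h^J_t\neq\mathbf 1_E(x_t)$, include $t$ with probability $\alpha r|\xi_t|\le1$. Otherwise omit $t$. Let $Q$ be the law of $J$. By Lemma 7.1 we always have $|J|\le D$, so
$$
D\ge\mathbb E|J|=\alpha r\;\mathbb E\sum_t|\xi_t|\,\big|h^J_t-\mathbf 1_E(x_t)\big| .
$$
This is the first claim. For $J$ in the support of $Q$, the bound $|J|\le D$ and (2) give $Q(J)\le\prod_{t\in J}\alpha r|\xi_t|\le\alpha^De^DP(J)$. ∎

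### 7.3 A Deterministic Inequality

For $0<\lambda\le1/2$, define the *wealth*
$$
W(\lambda)=\mathbb E_{(J,J')\sim P\times P}\,[G_n],\qquad\text{where }\ G_t=\prod_{i\le t}\Big(1+\lambda\xi_i\big(h^J_i-h^{J'}_i\big)\Big)>0 .
$$
It does not depend on any particular $E$. Let $L\ge0$ be the least integer with $K<4^{L+1}D$. For $1\le j\le L$, put $\lambda_j=2^{j-1}\sqrt{D/K}$. For these $j$ we have $4^j\le K/D$, and so $\lambda_j\le1/2$.

**Lemma 7.3.** *For every $E\in\mathcal E$,*
$$
\sum_t\xi_t\mathbf 1_E(x_t)\le16\sqrt{DK}+\sum_{j=1}^L\frac{\ln W(\lambda_j)}{\lambda_j}.
$$

*Proof.* For $1\le j\le L$, let $Q_j$ be given by Lemma 7.2 with $\alpha=4^j$. Let $Q_0$ be the point mass on $\emptyset$, which satisfies (3) with $\alpha=1$ by (2). Put
$$
A_j=\mathbb E_{J\sim Q_j}\sum_t\xi_th^J_t,\qquad\text{so that }A_0=0 .
$$

Fix $1\le j\le L$, set $\lambda=\lambda_j$, and let $\mathbb E_j$ denote expectation over $(J,J')\sim Q_j\times Q_{j-1}$. The second part of (3) and Jensen's inequality give
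$$
\ln W(\lambda_j)+D\ln\big(e^24^{2j-1}\big)\ \ge\ \ln\mathbb E_jG_n\ \ge\ \mathbb E_j\ln G_n .
$$
Next we use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and then the triangle inequality with the first part of (3):
$$
\begin{aligned}
\mathbb E_j\ln G_n&\ge\lambda_j(A_j-A_{j-1})-\lambda_j^2\,\mathbb E_j\sum_t|\xi_t|\,\big|h^J_t-h^{J'}_t\big|\\
&\ge\lambda_j(A_j-A_{j-1})-\lambda_j^2\,\big(4^{-j}+4^{1-j}\big)K .
\end{aligned}
$$
The subtracted term equals $5D/4$. Since $2+(2j-1)\ln4+\frac54\le3j+2$, the two displays yield
$$
A_j-A_{j-1}\le\frac{\ln W(\lambda_j)}{\lambda_j}+(3j+2)\,2^{1-j}\sqrt{DK}. \tag{4}
$$

At the last scale, (3) and $K<4^{L+1}D$ give
$$
\sum_t\xi_t\mathbf 1_E(x_t)-A_L\le4^{-L}K\le2^{1-L}\sqrt{DK}. \tag{5}
$$
Add (5) to the sum of (4) over $j=1,\dots,L$. The coefficient $2^{1-L}$ is smaller than the term $j=L+1$ of the series $\sum_{j\ge1}(3j+2)2^{1-j}=16$, so the lemma follows. ∎

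The wealth can be earned by bets that are placed before $\xi_t$ is seen.

**Lemma 7.4.** *We have $W(\lambda)=\prod_t\big(1+\lambda\xi_ta_t(\lambda)\big)$, where $a_t(\lambda)\in[-1,1]$ is a function of $x_1,\dots,x_t$ and $\xi_1,\dots,\xi_{t-1}$ only.*

*Proof.* With expectations over $P\times P$, let
$$
a_t(\lambda)=\frac{\mathbb E\big[G_{t-1}\,(h^J_t-h^{J'}_t)\big]}{\mathbb E[G_{t-1}]}.
$$
Then $\mathbb E[G_t]=(1+\lambda\xi_ta_t(\lambda))\,\mathbb E[G_{t-1}]$, and $G_0=1$. Both integrands involve only $x_1,\dots,x_t$, the numbers $\xi_1,\dots,\xi_{t-1}$, and the sets $J\cap[t-1]$ and $J'\cap[t-1]$. The law of these two sets is determined by $\xi_1,\dots,\xi_{t-1}$. ∎

### 7.4 Proof of Lemma 6.1

Now let the sequences be random, as in Lemma 6.1. Each $a_t(\lambda)$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E\,W(\lambda)=1$ by Lemma 7.4. The positive random variable
$$
M=2^{-L}+\sum_{j=1}^L2^{-j}W(\lambda_j)
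$$
therefore has mean $1$. By Markov's inequality, $M\le e^D$ with probability at least $1-e^{-D}$. On this event, concavity of the logarithm gives
$$
\sum_{j=1}^L\frac{\ln W(\lambda_j)}{\lambda_j}=2\sqrt{K/D}\,\sum_{j=1}^L2^{-j}\ln W(\lambda_j)\le2\sqrt{K/D}\,\ln M\le2\sqrt{DK}.
$$
Lemma 7.3 completes the proof. ∎

## 8 Sampling Without Replacement

### 8.1 Proof of Lemma 6.2

For the uniform sampler, keep item $t$ exactly when $\rho(t)\le k$.

For the reservoir sampler, let $R_t$ consist of the $\min(k,t)$ indices in $[t]$ with the smallest values of $\rho$, so that $R_n=I$. We check by induction that $(R_t)$ follows the reservoir rule and that, given $R_1,\dots,R_t$, the order induced by $\rho$ on $R_t$ is uniform. Both claims are clear for $t\le k$.

Let $t>k$. The position of $\rho(t)$ among $\rho(1),\dots,\rho(t)$ is uniform. It is independent of the relative order of the earlier values, which determines $R_1,\dots,R_{t-1}$. So $t$ enters with probability $k/t$, and if it does not, nothing changes. If it does, it evicts the last element in the order on $R_{t-1}$, which is a uniform member of $R_{t-1}$. Given the evicted element, the others are in uniform order, and $t$ takes a uniform position among them. ∎

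### 8.2 Proof of Lemma 6.3

Fix $t$, and let $m=n-t+1$ and $N=mp_t=|I\cap\{t,\dots,n\}|$. For $u\ge0$, Maclaurin's inequality gives
$$
\mathbb E\,e^{-uN}\le\Big(1-\frac mn\big(1-e^{-u}\big)\Big)^k\le e^{-pm(u-u^2/2)} .
$$
Put $Z_t=(pm-N)_+/\sqrt{pm}$ and $v=\sqrt{2D}$. Taking $u=v/\sqrt{pm}$, we get $\mathbb E\,e^{vZ_t}\le1+e^{v^2/2}\le2e^D$.

The sum to be bounded is $Y=\sum_tc_tZ_t$, where $c_t=\sqrt{p/(n-t+1)}$. These weights have total $c\le2\sqrt{pn}=2\sqrt k$. By convexity, $\mathbb E\,e^{vY/c}\le2e^D$. Markov's inequality now gives $\Pr[Y>cv]\le2e^{D-v^2}=2e^{-D}$, and $cv\le2\sqrt{2Dk}$. ∎

## 9 Online Learning

Use the construction of Section 7 with $n=K=T$ and $D=d+1$. In round $t$ the learner acts as follows.

1. Compute $b_t=\sum_{j=1}^La_t(\lambda_j)$, and let $q_t$ be the point of $[0,1]$ nearest to $b_t$.
2. Predict $1$ with probability $q_t$.
3. On receiving $y_t$, let $\sigma_t=2y_t-1$. Set $\xi_t=\sigma_t$ if $\sigma_t(b_t-q_t)\le0$, and $\xi_t=0$ otherwise.

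By Lemma 7.4, step 1 uses only information that the learner already has.

**Proof of Theorem 2.3.** Fix any labelled sequence and any $E\in\mathcal E$, and write $f_t=\mathbf 1_E(x_t)$. In every round,
$$
|y_t-q_t|-|y_t-f_t|=\sigma_t(f_t-q_t)\le\xi_t(f_t-b_t).
$$
If $\xi_t=\sigma_t$, the inequality is exactly the test in step 3. If $\xi_t=0$, then either $y_t=1$ and $b_t>1$, or $y_t=0$ and $b_t<0$. In both cases $q_t=y_t$, so the left side is at most $0$.

Lemma 7.4 and $\ln(1+u)\le u$ give $\sum_j\ln W(\lambda_j)/\lambda_j\le\sum_t\xi_tb_t$. Hence, by Lemma 7.3,
$$
\sum_t|y_t-q_t|-\sum_t|y_t-f_t|\le\sum_t\xi_t(f_t-b_t)\le16\sqrt{(d+1)T}.
$$
This holds for every sequence and every $E$. Given the past and $(x_t,y_t)$, the learner errs with probability $|y_t-q_t|$. Taking the best $E$ and then expectations proves the theorem, for adaptive adversaries as well. ∎

## 10 Lower Bounds

The converse directions of Theorem 2.1 use the standard walks down a shattered tree [Lit88, BPS09, ABD+21], which we include for completeness.

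**Proof of Theorem 2.1.** Condition (3) implies (1) by Theorem 2.2 for the uniform sampler, and it implies (2) by Theorem 2.3. Suppose now that $\mathcal E$ shatters trees of every depth.

Against a sampler as in Section 1.1 that keeps at most $k$ items, the adversary walks down a shattered tree of depth $n=2k$. It presents the point at the current node, and follows edge $0$ if the point is kept and edge $1$ otherwise. The set realizing this path misses the sample and contains at least half of the stream. So (1) fails.

Against a learner, the adversary walks down a shattered tree of depth $T$, choosing each label by a fair coin and following the corresponding edge. The learner makes $T/2$ mistakes in expectation, while the set realizing the path makes none. So (2) fails. ∎
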